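# Sharp asymptotics of the Bayes error for the classification of time-homogeneous SDE paths by their diffusion coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ independent paths of a diffusion process on $[0,1]$, each observed at $n$ equally spaced times, and two candidates $\sigma_0,\sigma_1$ for the diffusion coefficient. We study the smallest probability of choosing the wrong one. The Kullback divergence of this problem is of order $Nn$. We show that the error is nevertheless $\exp(-(\mathcal C_N+o(1))N\sqrt n)$, uniformly in $N$, as soon as the two coefficients agree at some point or have an integrable difference on a half-line. The constant $\mathcal C_N$ is explicit and does not depend on the drifts, and the Chernoff bound can fail to give it. For a single transversal crossing away from the initial point, we obtain an exact equivalent of the error, with a prefactor of order $n^{-1/4}$.

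## 1 Introduction

For $j\in\{0,1\}$, let $X$ solve
$$
dX_t=b_j(X_t)\,dt+\sigma_j(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0, \tag{1}
$$
where $W$ is a standard Brownian motion. The coefficients are given and the label $j$ is unknown. The data are $N$ independent copies $\bar X^1,\dots,\bar X^N$ of $\bar X=(X_{k\Delta})_{0\le k\le n}$, all with the same label, where $\Delta=1/n$. Write $P_j$ for the law of $\bar X$. Our subject is the behaviour, as $n\to\infty$, of the Bayes error
$$
R_{n,N}=\inf_{\mathcal T}\ \tfrac12\left[P_0^{\otimes N}(\mathcal T=1)+P_1^{\otimes N}(\mathcal T=0)\right],
$$
where $\mathcal T$ ranges over all classifiers. We treat both a single path and repeated observations.

### 1.1 Motivation

Ella-Mintsa (2025) motivates the estimation of $\sigma^2$ by the problem of sorting financial assets according to their volatility. The lower bounds of that paper rest on the exact likelihood ratio between two diffusion coefficients, and its rate $(Nn)^{-\beta/(2\beta+1)}$ involves only the total number $Nn$ of observations. It is natural to ask how small the error of the likelihood ratio classifier is, and whether it too is governed by $Nn$.

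For constant coefficients the increments are i.i.d. and the error is exponentially small in $Nn$. For space-dependent coefficients, the path selects the points at which the volatility is measured. It can move quickly to a point where $\sigma_0=\sigma_1$ and remain there.

A rough calculation gives the cost of this behaviour. Travelling a fixed distance in time $t$ has log-probability of order $-1/t$ and reveals information of order $nt$. Staying within distance $h$ of a crossing has log-probability of order $-h^{-2}$ and reveals information of order $nh^2$. The best choices are $t=n^{-1/2}$ and $h=n^{-1/4}$, and both stages then cost a multiple of $\sqrt n$. We prove that this mechanism determines the Bayes error.

### 1.2 Related works

Minimax estimation of $\sigma^2$ is studied by Hoffmann (1999) for one path, by Ella-Mintsa (2024, 2025) for repeated paths, and by Ribordy (2027) in several dimensions. Divergence bounds of the kind proved in the last two papers lead, for fixed hypotheses, only to $R_{n,N}\ge e^{-CNn}$. Alternatives at distance $n^{-1/2}$ are described by local asymptotic mixed normality (Dohnal, 1987; Gobet, 2001).

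Work on the classification of diffusion paths mostly concerns classes that differ by their drift (Denis et al., 2020, 2024; Ella-Mintsa, 2026; Meng and Reiß, 2026). There the Bayes error stays positive as $n\to\infty$, and the object of study is the excess risk.

Error exponents for i.i.d. data and for Markov chains with fixed kernels go back to Chernoff (1952) and Koopmans (1960), and exact prefactors to Bahadur and Ranga Rao (1960). We use their method of exponential tilting. Djellout et al. (1999) and Kanaya and Otsu (2012) prove large deviation principles at speed $n$ for realized variance, in models where the volatility is not driven by the observed path. To our knowledge, the order of $\log R_{n,N}$ in model (1) has not been determined before.

We also borrow ideas from semiclassical analysis: the Agmon distance, the harmonic approximation and the WKB construction (Agmon, 1982; Simon, 1983, 1984). Versions for transfer and difference operators are in Helffer (2002) and Klein and Rosenberger (2008). The prototype of the $\sqrt n$ scale is the formula $\mathbb E\exp(-\frac n2\int_0^1W_t^2dt)=(\cosh\sqrt n)^{-1/2}$ of Cameron and Martin (1944). The estimates of this type that we need are proved below.

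### 1.3 Main contributions

1. We find the limit of $(N\sqrt n)^{-1}\log R_{n,N}$, uniformly in $N$ and with no assumption on the set $\{\sigma_0=\sigma_1\}$. When the limit is finite, it is attained by an explicit classifier that does not use the drifts. We also obtain the trade-off between the two types of error.
2. We show that the Chernoff bound gives the right constant as $N\to\infty$, but not always for a single path.
3. When the limit is zero or infinite, we find the correct power of $n$ in the three basic cases.
4. For a single transversal crossing away from the initial point, we give an exact equivalent of $R_{n,N}$.

### 1.4 Outline of the paper

Section 2 sets out the framework. Section 3 contains the logarithmic asymptotics and Section 4 the exact ones. Section 5 concludes, and the proofs are in Section 6.

## 2 Framework and assumptions

Put $f=\sigma_1-\sigma_0$. The first two assumptions are in force throughout. The third is used only for Theorem 4.1.

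**Assumption 2.1.** There are constants such that $0<\kappa_0\le\sigma_j\le\kappa_1$ on $\mathbb R$, for $j=0,1$.

**Assumption 2.2.** For $j=0,1$, we have $b_j\in\mathcal C^1(\mathbb R)$ and $\sigma_j\in\mathcal C^2(\mathbb R)$, and $b_j,b_j',\sigma_j',\sigma_j''$ are bounded.

**Assumption 2.3.** The coefficients have bounded derivatives of all orders. The function $f$ has exactly one zero $z$, with $z\ne0$ and $f'(z)\ne0$, and $\liminf_{|x|\to\infty}|f(x)|>0$.

Define
$$
\mu_j=\frac{b_j}{\sigma_j}-\frac{\sigma_j'}2,\qquad S_j(x)=\int_0^x\frac1{\sigma_j},\qquad H_j(x)=\int_0^x\frac{\mu_j}{\sigma_j},\qquad G_j=-\frac{\mu_j^2+\sigma_j\mu_j'}2 .
$$
By Dacunha-Castelle and Florens-Zmirou (1986, Lemma 2), the transition density over one time step is
$$
p_j(x,y)=\frac{\Gamma_j(x,y)}{\sqrt{2\pi\Delta}\,\sigma_j(y)}\exp\left(-\frac{(S_j(y)-S_j(x))^2}{2\Delta}+H_j(y)-H_j(x)\right). \tag{2}
$$
Here, with $\widetilde B$ a standard Brownian bridge,
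$$
\Gamma_j(x,y)=\mathbb E\exp\left(\Delta\int_0^1G_j\circ S_j^{-1}\big((1-t)S_j(x)+tS_j(y)+\sqrt\Delta\,\widetilde B_t\big)\,dt\right).
$$
The functions $H_j$ are Lipschitz, and $|\log\Gamma_j|\le C\Delta$. We take from Ella-Mintsa (2025) the use of (2) to compare two diffusion coefficients.

### 2.1 Definitions and notations

We write $\delta=\sqrt\Delta=n^{-1/2}$. The letters $c,C$ denote positive constants that do not depend on $n$ or $N$.

Let $L=\log(dP_1/dP_0)$. For $s\in(0,1)$ and a set $E$ of paths, put
$$
Z(s;E)=\int_Ee^{sL}\,dP_0 .
$$
When $E$ is the whole space, this is the Hellinger transform $Z(s)$. Hölder's inequality and the boundedness of the coefficients give
$$
Z(s;E)\le\max_jP_j(E),\qquad P_j\Big(\max_k|X_{k\Delta}|>a\Big)\le Ce^{-ca^2}. \tag{3}
$$

To compare the two types of error, we set, for $\theta\in\mathbb R$,
$$
R_{n,N}(\theta)=\inf_{\mathcal T}\ \tfrac12\left[P_0^{\otimes N}(\mathcal T=1)+e^{-\theta N\sqrt n}P_1^{\otimes N}(\mathcal T=0)\right]=\tfrac12\int\min(1,e^{\mathcal L})\,dP_0^{\otimes N},
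$$
where $\mathcal L=\sum_iL(\bar X^i)-\theta N\sqrt n$.

Finally, let $\widetilde{\mathcal T}$ be the indicator of $\{\sum_i\widetilde L(\bar X^i)>0\}$, where
$$
\widetilde L=\sum_{k=1}^n\left[\log\frac{\sigma_0}{\sigma_1}(X_{k\Delta})+\frac{(\nabla_kS_0)^2-(\nabla_kS_1)^2}{2\Delta}\right],\qquad \nabla_kS_j=S_j(X_{k\Delta})-S_j(X_{(k-1)\Delta}).
$$
This classifier does not involve the drifts.

### 2.2 Meeting points and their costs

For $s\in[0,1]$, let
$$
m_s=\frac{1-s}{\sigma_0^2}+\frac s{\sigma_1^2},\qquad V_s=\tfrac12\log m_s+(1-s)\log\sigma_0+s\log\sigma_1 .
$$
Then $e^{-V_s(x)}$ is the Hellinger transform of the centred Gaussian laws with variances $\sigma_0^2(x)$ and $\sigma_1^2(x)$. With $\ell=\log(\sigma_0^2/\sigma_1^2)$, Taylor's formula gives
$$
2V_s=\log(1-s+se^\ell)-s\ell=s(1-s)\ell^2\int_0^1\frac{(1-t)e^{t\ell}}{(1-s+se^{t\ell})^2}\,dt .
$$
Consequently
$$
2V_s=\xi_s^2,\qquad \xi_s=\sqrt{s(1-s)}\;f\;\Theta(s,\sigma_0,\sigma_1), \tag{4}
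$$
where $\Theta$ is smooth and positive on $[0,1]\times[\kappa_0,\kappa_1]^2$, and $\Theta(s,\sigma,\sigma)=\sqrt2/\sigma$.

The set $\mathcal Z\subset[-\infty,\infty]$ of *meeting points* consists of the zeros of $f$, of $+\infty$ if $\int_0^\infty|f|<\infty$, and of $-\infty$ if $\int_{-\infty}^0|f|<\infty$. Since $f''$ is bounded, both $f$ and $f'$ tend to $0$ at an infinite meeting point, and we set $f'=0$ there. The *cost* of $z\in\mathcal Z$ is
$$
I_z(s)=d_s(z)+\sqrt{\frac{s(1-s)}2}\;|f'(z)|,\qquad d_s(z)=\left|\int_0^z\sqrt{2m_s(x)V_s(x)}\,dx\right|. \tag{5}
$$
The first term is an Agmon distance and pays for the travel to $z$. The second is the ground state energy of a harmonic oscillator and pays for staying near $z$.

Each $I_z$ is concave, because $\sqrt{m_sV_s}$ is the geometric mean of two nonnegative concave functions of $s$. With $D(z)=\big|\int_0^z|f|\big|+|f'(z)|$, formula (4) yields
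$$
cD(z)\sqrt{s(1-s)}\le I_z(s)\le CD(z)\sqrt{s(1-s)},\qquad |I_z''(s)|\le \frac{CD(z)}{(s(1-s))^{3/2}} . \tag{6}
$$
The sublevel sets of $D$ in $\mathcal Z$ are compact, and on them $z\mapsto I_z$ is continuous for the uniform norm. In particular, $\inf_{\mathcal Z}D=0$ if and only if $f(0)=f'(0)=0$.

### 2.3 The Hellinger transform and a random walk in a potential

Fix $s\in(0,1)$ and drop it from the notation $V_s,\xi_s$. We use the coordinate $u=\int_0^x\sqrt{m_s}$, in which points, functions and events keep their names. Primes on $f$ and on the coefficients still refer to $x$. Primes on other functions of the state refer to $u$. Thus $\xi,\xi',\xi''$ are bounded, and at a meeting point
$$
|\xi'(z)|=\sqrt{2s(1-s)}\,|f'(z)|,\qquad I_z(s)=\left|\int_0^z|\xi|\,du\right|+\tfrac12|\xi'(z)| .
$$

Let $w,w_1,w_2,\dots$ be independent standard Gaussian variables and $U_k=\delta(w_1+\dots+w_k)$. Define the Lipschitz function
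$$
A=(1-s)H_0+sH_1-\tfrac12V+\tfrac12V(0).
$$

**Lemma 2.4.** *There is a function $r$ with*
$$
-C\Delta\le r(u,u+\delta w)\le C\Delta+\min\{C\Delta w^4,\ (1-c)w^2/2\} \tag{7}
$$
*such that, for every $E$,*
$$
Z(s;E)=\mathbb E\big[\mathbf 1_E(U)\,\Pi_n\,e^{A(U_n)}\big].
$$
*Here $\Pi_k=\prod_{i=1}^k\varpi(U_{i-1},U_i)$ and $\varpi(u,v)=\exp\big(-\frac12V(u)-\frac12V(v)+r(u,v)\big)$.*

The associated transfer operator is $Kh(u)=\mathbb E[\varpi(u,u+\delta w)\,h(u+\delta w)]$.

**Lemma 2.5.** *Let $\Phi\in\mathcal C^3(\mathbb R)$ satisfy $|\Phi'|,|\Phi''|\le\Lambda$. For $n$ large and uniformly on $\mathbb R$,*
$$
\log\frac{Ke^{-\Phi/\delta}}{e^{-\Phi/\delta}}=\frac{\Phi'^2-\xi^2}2+\frac\delta2\Big(\xi\xi'\Phi'-\Phi''(1+\Phi'^2)\Big)+O\big(\Delta(1+\|\Phi'''\|_\infty)\big).
$$
*The implied constant and the threshold for $n$ depend on $\Phi$ only through $\Lambda$.*

## 3 Logarithmic asymptotics of the Bayes error

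Define
$$
\mathcal C_N(\theta)=\inf_{z_1,\dots,z_N\in\mathcal Z}\ \max_{s\in[0,1]}\left\{\theta s+\frac1N\sum_{i=1}^NI_{z_i}(s)\right\},\qquad \mathcal C_N=\mathcal C_N(0).
$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, suppose that $\mathcal Z\neq\emptyset$. Then, for every $\theta\in\mathbb R$,*
$$
\lim_{n\to\infty}\ \sup_{N\ge1}\ \left|\frac{\log R_{n,N}(\theta)}{N\sqrt n}+\mathcal C_N(\theta)\right|=0 .
$$
*For $\theta=0$, the same holds with the Bayes error replaced by the error of $\widetilde{\mathcal T}$. If $\mathcal Z=\emptyset$, then $(N\sqrt n)^{-1}\log R_{n,N}\to-\infty$, uniformly in $N$.*

By (6), the constants $\mathcal C_N$ are bounded away from zero unless $f(0)=f'(0)=0$. One meeting point, however far from the initial point, therefore changes the speed from $Nn$ to $N\sqrt n$. In the two schemes $n\propto N$ and $n\propto N^2$ of Ella-Mintsa (2025), the speed is $(Nn)^{3/4}$ and $(Nn)^{2/3}$ respectively.

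The graphs need not touch. For the coefficient $\sqrt{4/5}+1/(4\pi+x^2)$ considered in that paper, tested against the constant $\sqrt{4/5}$, we have $\mathcal Z=\{-\infty,+\infty\}$.

The theorem also limits estimation. For any estimator and any norm separating the two candidates,
$$
\max_jP_j^{\otimes N}\left(\|\widehat\sigma^2-\sigma_j^2\|\ge\tfrac12\|\sigma_1^2-\sigma_0^2\|\right)\ge R_{n,N}.
$$
So no deviation bound of the form $e^{-cNn}$ holds in a model, even a parametric one, that contains two coefficients with a meeting point.

When the initial point is the only meeting point, $\mathcal C_N=|f'(0)|/\sqrt8$, and the frontier of attainable exponents is a hyperbola.

**Corollary 3.2.** *Suppose that $\mathcal Z=\{0\}$, and let $e_0,e_1>0$. Consider the requirement*
$$
P_j^{\otimes N}(\mathcal T\ne j)\le\exp(-e_jN\sqrt n),\qquad j=0,1 .
$$
*For $n$ large and all $N$, some classifier meets it if $e_0e_1<f'(0)^2/8$, and none does if $e_0e_1>f'(0)^2/8$.*

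We next compare Theorem 3.1 with the Chernoff bound $R_{n,N}\le\frac12Z(s)^N$.

**Proposition 3.3.** *Suppose that $\mathcal Z\ne\emptyset$, and put $\mathcal C_\infty=\sup_s\inf_{z\in\mathcal Z}I_z(s)$.*

1. *For every $s\in(0,1)$, $\ n^{-1/2}\log Z(s)\to-\inf_{z\in\mathcal Z}I_z(s)$.*
2. *We have $\mathcal C_\infty\le\mathcal C_N\le\mathcal C_1$, and $\mathcal C_N\to\mathcal C_\infty$ as $N\to\infty$.*
3. *If $\sigma_0=1-g$ and $\sigma_1=1+g$, with $g(x)=\lambda xe^{-\lambda^2x^2}$ and $\lambda$ large, then $\mathcal C_1>\mathcal C_2=\mathcal C_\infty$.*

The Chernoff bound thus yields the constant $\mathcal C_\infty$. In the example it overestimates $R_{n,1}$ by a factor of at least $e^{c\sqrt n}$, and $R_{n,2}$ exceeds $R_{n,1}^2$ by such a factor. The reason is that the optimal pair $(z_1,z_2)$ sends the two paths in opposite directions.

The next result concerns the cases where the limit in Theorem 3.1 is zero or infinite.

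**Proposition 3.4.** *The following statements hold as $n\to\infty$, uniformly in $N$.*

1. *If $\inf|f|>0$, then $-\log R_{n,N}\sim Nn\max_s\inf_xV_s(x)$.*
2. *If $|f(x)|\asymp(1+|x|)^{-\beta}$ on $\mathbb R$, with $0<\beta<1$, then $-\log R_{n,N}\asymp Nn^{1/(1+\beta)}$.*
3. *If $|f(x)|\asymp|x|^\beta$ near $0$, with $\beta\ge2$, then $-\log R_{n,N}\asymp Nn^{1/(1+\beta)}$.*

Even at speed $Nn$, the exponent is set by the least informative part of the real line, wherever the typical path goes.

## 4 Exact asymptotics of the Bayes error for a single crossing

Under Assumption 2.3 we have $\mathcal Z=\{z\}$ and $I_z''<0$, so $I_z$ has a unique maximizer $s_*\in(0,1)$. In the coordinate of Section 2.3, put
$$
\omega=|\xi'(z)|,\qquad \alpha(u)=\int_z^u\frac{\xi'(z)-\xi'(v)}{2\xi(v)}\,dv .
$$
The integrand extends smoothly to $v=z$. Define
$$
B(s)=\sqrt2\,\exp\left(\alpha(0)+\frac{V(0)}2+\frac{\alpha''(z)+\alpha'(z)^2}2+\frac{\omega^2}{16}+(1-s)(H_0+G_0)(z)+s(H_1+G_1)(z)\right).
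$$

**Theorem 4.1.** *Under Assumptions 2.1, 2.2 and 2.3, we have $Z(s)\sim B(s)e^{-\sqrt n\,I_z(s)}$ locally uniformly in $s\in(0,1)$. For every fixed $N\ge1$,*
$$
R_{n,N}\sim\frac{B(s_*)^N}{2s_*(1-s_*)\sqrt{2\pi N|I_z''(s_*)|}}\;n^{-1/4}\exp\big(-N\sqrt n\,I_z(s_*)\big).
$$

The factor $n^{-1/4}$ replaces the usual factor $n^{-1/2}$ of Bahadur and Ranga Rao, because the tilted log-likelihood ratio fluctuates on the scale $n^{1/4}$. The drifts enter only through the two numbers $(H_j+G_j)(z)$.

## 5 Conclusion

Estimation rates for the diffusion coefficient count observations through the product $Nn$. The error of classification does not: once the two coefficients meet, it is carried by paths that spend almost all their time near a meeting point. Apart from a tangency at the initial point, its logarithm is then of order $N\sqrt n$, with a constant given by (5).

We have obtained the prefactor only under Assumption 2.3, and only the order of the exponent in the last two cases of Proposition 3.4. The argument relies on formula (2), which is specific to dimension one.

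## 6 Proofs

Inequalities are understood for $n$ large enough. Constants may depend on $s$, but those in Lemmas 2.4 and 2.5 are uniform on compact subsets of $(0,1)$.

### 6.1 Proof of Lemma 2.4

The plane curve $x\mapsto(\sqrt{1-s}\,S_0(x),\sqrt s\,S_1(x))$ has speed $\sqrt{m_s}$, so $u$ is its arc length. Its tangent makes the angle $\varphi=\arctan\big(\sqrt{s/(1-s)}\,\sigma_0/\sigma_1\big)$ with the first axis, and $\varphi',\varphi''$ are bounded.

Let $u,v$ be the coordinates of $x,y$, and let $\mathrm{ch}(u,v)$ be the length of the corresponding chord. Put $H=(1-s)H_0+sH_1$. Since $dy/(\sigma_0^{1-s}\sigma_1^s)(y)=e^{-V(v)}dv$, formula (2) gives
$$
(p_0^{1-s}p_1^s)(x,y)\,dy=e^{H(v)-H(u)-V(v)+r(u,v)}\;\frac{e^{-(v-u)^2/(2\Delta)}}{\sqrt{2\pi\Delta}}\,dv,
$$
where
$$
r(u,v)=\frac{(v-u)^2-\mathrm{ch}(u,v)^2}{2\Delta}+(1-s)\log\Gamma_0+s\log\Gamma_1 .
$$
Multiplying over the $n$ steps proves the representation. Moreover,
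$$
(v-u)^2-\mathrm{ch}(u,v)^2=\int_u^v\!\!\int_u^v\big[1-\cos(\varphi(a)-\varphi(a'))\big]\,da\,da' . \tag{8}
$$
This lies between $0$ and $C(v-u)^4$. We also have $\mathrm{ch}(u,v)\ge|y-x|/\kappa_1\ge(\kappa_0/\kappa_1)|v-u|$. Together these bounds give (7). ∎

### 6.2 Proof of Lemma 2.5

The ratio to be estimated equals $\mathbb E\exp(-V(u)-\Phi'(u)w+\rho)$, where
$$
\rho=-\frac{V(u+\delta w)-V(u)}2-\frac{\Phi(u+\delta w)-\Phi(u)-\delta w\Phi'(u)}\delta+r(u,u+\delta w).
$$
Let $\widetilde{\mathbb E}$ denote expectation when $w\sim\mathcal N(-\Phi'(u),1)$. The ratio is then $e^{(\Phi'^2-\xi^2)/2}\,\widetilde{\mathbb E}e^\rho$. By (7),
$$
|\rho|\le C\delta(1+w^4),\qquad \rho\le(1-c)w^2/2+C\delta(1+w^2). \tag{9}
$$
Since $|e^\rho-1-\rho|\le\rho^2e^{\max(\rho,0)}$, it follows that $\log\widetilde{\mathbb E}e^\rho=\widetilde{\mathbb E}\rho+O(\Delta)$. Taylor's formula gives
$$
\rho=-\tfrac\delta2\big(\xi\xi'w+\Phi''w^2\big)+O\big(\Delta(1+\|\Phi'''\|_\infty)(1+w^4)\big).
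$$
We conclude with $\widetilde{\mathbb E}w=-\Phi'$ and $\widetilde{\mathbb E}w^2=1+\Phi'^2$. ∎

### 6.3 Proof of Theorem 3.1

We sort the paths by their *range* $(\min_kX_{k\Delta},\max_kX_{k\Delta})$, which belongs to the compact space $\mathbb I=[-\infty,0]\times[0,\infty]$. A subset $O$ of $\mathbb I$ is identified with the set of paths whose range lies in $O$.

Call $(x_-,x_+)\in\mathbb I$ *regular* if $[x_-,x_+]$ meets $\mathcal Z$ and each infinite endpoint belongs to $\mathcal Z$. In that case $|f'|$ attains its minimum on $\mathcal Z\cap[x_-,x_+]$.

Call $z\in\mathcal Z$ a *record* if $|f'(y)|>|f'(z)|$ for every other $y\in\mathcal Z$ in the closed interval between $0$ and $z$.

**Lemma 6.1.** *Let $(x_-,x_+)\in\mathbb I$ and $\varepsilon,\Lambda>0$.*

1. *If this point is regular and $z$ minimizes $|f'|$ on $\mathcal Z\cap[x_-,x_+]$, it has a neighbourhood $O$ such that $\limsup_n\delta\log Z(s;O)\le-I_z(s)+\varepsilon$ for all $s\in(0,1)$.*
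2. *If it is not regular, it has a neighbourhood $O$ such that $\limsup_n\delta\log Z(s;O)\le-\Lambda\sqrt{s(1-s)}$ for all $s\in(0,1)$.*

**Lemma 6.2.** *If $z$ is a record and $O$ is a neighbourhood of $(z\wedge0,z\vee0)$, then $\liminf_n\delta\log Z(s;O)\ge-I_z(s)$ for all $s\in(0,1)$.*

If $\mathcal Z=\emptyset$, no point is regular. Compactness then gives $\delta\log Z(1/2)\to-\infty$, and the Chernoff bound proves the last assertion of the theorem. From now on $\mathcal Z\neq\emptyset$. Fix $z^\circ\in\mathcal Z$ and a small $\varepsilon>0$, and write $M=N\sqrt n$.

**Upper bound.** By (6), we can choose $\Lambda$ with $\Lambda\sqrt{s(1-s)}\ge I_{z^\circ}(s)$ for all $s$. Lemma 6.1 then gives a finite cover $O_1,\dots,O_q$ of $\mathbb I$ and points $y_1,\dots,y_q\in\mathcal Z$ such that
$$
\limsup_n\delta\log Z(s;O_l)\le-I_{y_l}(s)+\varepsilon\qquad\text{for all } s \text{ and } l. \tag{10}
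$$
Choose a finite set $\mathcal S\subset(0,1)$ with the following property: every $s\in[0,1]$ can be replaced by a point of $\mathcal S$ while changing each $\theta s+I_{y_l}(s)$ by at most $\varepsilon$. Since $\min(1,e^{\mathcal L})\le e^{s\mathcal L}$,
$$
2R_{n,N}(\theta)\le\sum_{l_1,\dots,l_N}\ \min_{s\in\mathcal S}\ e^{-s\theta M}\prod_{i=1}^NZ(s;O_{l_i})\le q^Ne^{-M(\mathcal C_N(\theta)-3\varepsilon)} .
$$
This holds for $n$ beyond a threshold that does not depend on $N$.

**Lower bound.** There is a finite set $\mathcal Z_\varepsilon$ of records such that
$$
\text{every } z\in\mathcal Z \text{ has some } z'\in\mathcal Z_\varepsilon \text{ with } I_{z'}\le I_z+\varepsilon \text{ on } [0,1]. \tag{11}
$$
Indeed, (6) shows that $I_z\ge I_{z^\circ}$ outside a sublevel set of $D$ containing $z^\circ$. On that compact set, take a finite $\varepsilon$-net for the functions $I_z$. Then replace each point $z$ of the net by the point nearest to $0$ among the minimizers of $|f'|$ on the part of $\mathcal Z$ between $0$ and $z$. The new point is a record, and its cost is no larger.

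Put $t=\sqrt\varepsilon$. By the two lemmas, each $z\in\mathcal Z_\varepsilon$ has a set $O_z$ such that, for $n$ large,
$$
|\delta\log Z(s;O_z)+I_z(s)|\le2\varepsilon\qquad\text{for all } s\in t\mathbb Z\cap(0,1). \tag{12}
$$
Given $N$, choose $z_1,\dots,z_N\in\mathcal Z_\varepsilon$ such that $F(s)=\theta s+N^{-1}\sum_iI_{z_i}(s)$ satisfies $\max F\le\mathcal C_N(\theta)+2\varepsilon$. Let $E=\prod_iO_{z_i}$ and $\Psi(s)=\int_Ee^{s\mathcal L}dP_0^{\otimes N}$. By (12), $|M^{-1}\log\Psi+F|\le2\varepsilon$ on $t\mathbb Z\cap(0,1)$.

Let $\nu$ be the probability measure with density $\mathbf 1_Ee^{s\mathcal L}/\Psi(s)$ with respect to $P_0^{\otimes N}$. Jensen's inequality gives
$$
2R_{n,N}(\theta)\ge\Psi(s)\,\mathbb E_\nu e^{-|\mathcal L|}\ge\Psi(s)\big(\mathbb E_\nu e^{t|\mathcal L|}\big)^{-1/t}\ge\Psi(s)\left(\frac{\Psi(s+t)+\Psi(s-t)}{\Psi(s)}\right)^{-1/t}. \tag{13}
$$

Suppose first that $\inf_{\mathcal Z}D>0$. Since $F(1/2)\le\mathcal C_1(\theta)+2$, (6) shows that $N^{-1}\sum_iD(z_i)$ lies between two positive constants independent of $N$ and $\varepsilon$. Hence $F(s)\asymp\sqrt s$ near $0$ and $F(s)-\theta\asymp\sqrt{1-s}$ near $1$. It follows that a maximizer $\bar s$ of $F$ lies in an interval $[s_0,1-s_0]$ and that $|F''|\le C_*$ on $[s_0/2,1-s_0/2]$. Here $s_0>0$ and $C_*$ do not depend on $N$ or $\varepsilon$.

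Take $s\in t\mathbb Z$ within distance $t$ of $\bar s$. Then $F(s)-F(s\pm t)\le F(\bar s)-F(s\pm t)\le2C_*\varepsilon$, and (13) becomes
$$
2R_{n,N}(\theta)\ge2^{-1/t}\exp\Big(-M\big[\mathcal C_N(\theta)+4\varepsilon+(2C_*+4)\sqrt\varepsilon\,\big]\Big).
$$
This is the required lower bound.

If $\inf_{\mathcal Z}D=0$, then $I_0=0$ and $\mathcal C_N(\theta)=\max(\theta,0)$. Since $R_{n,N}(\theta)\ge e^{-M\max(\theta,0)}R_{n,N}$, it is enough to treat $\theta=0$. The same argument then applies with $z_i=0$, $F=0$ and $\bar s=1/2$.

**The classifier $\widetilde{\mathcal T}$.** Take $\theta=0$. By (2), $|L-\widetilde L|\le C(1+|X_1|)$. By (3) and independence, the event $\{\sum_i|L-\widetilde L|(\bar X^i)>\varepsilon M\}$ has probability at most $e^{-c\varepsilon^2Nn}$ under both labels.

Outside this event, an error under label $0$ implies $\mathcal L\ge-\varepsilon M$, and an error under label $1$ implies $\mathcal L\le\varepsilon M$. Both $P_0^{\otimes N}(\mathcal L\ge-\varepsilon M)$ and $P_1^{\otimes N}(\mathcal L\le\varepsilon M)$ are at most $2e^{\varepsilon M}R_{n,N}$. As $\varepsilon$ is arbitrary, the result follows. ∎

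### 6.4 Proof of Lemma 6.1

**Step 1: the cost of reaching a level while staying in an interval.** For $y\in\mathbb R$, let $\tau$ be the first $k$ such that $y$ lies between $0$ and $X_{k\Delta}$, endpoints included. We consider pairs $(J,\lambda)$ of two kinds:

- $J=\mathbb R$ and $\lambda=0$;
- $J\ni0$ is a compact interval in which all zeros of $f$ are simple, hence finite in number, and $\lambda\ge0$ satisfies $2\lambda<|\xi'|$ at each of them.

We claim that
$$
\limsup_n\delta\log Z\big(s;\{\tau\le n,\ X_{k\Delta}\in J\text{ for all }k\}\big)\le-d_s(y)-\lambda. \tag{14}
$$
By symmetry, take $y\ge0$. Call the event $E$. By (3), the paths with $|U_n|>n^{1/3}$ contribute at most $Ce^{-cn^{2/3}}$. For the other paths $A(U_n)=o(\sqrt n)$. So it suffices to bound $\mathbb E[\mathbf 1_E\Pi_n]$.

Fix $\eta>0$. For $\eta'>0$ small enough, there are $\chi_1,\chi_2\in\mathcal C_c^\infty(\mathbb R)$ with $|\chi_i|\le1-\eta'$ and
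$$
\int\big|\chi_1\xi+|\xi|\mathbf 1_{[0,y]}\big|\,du\le\eta,\qquad\int|\chi_2\xi|\,du\le\eta .
$$
If $J=\mathbb R$, we take their supports inside $\{\xi\ne0\}$. If $J$ is compact, we take $\chi_i=(1-\eta')\operatorname{sign}\xi'$ on a very small neighbourhood of each zero in $J$, so that $\chi_i\xi'\ge2\lambda$ there.

Put $\Phi_i(u)=\int_0^u\chi_i\xi$. Then $|\Phi_2|\le\eta$ on $\mathbb R$, and $\Phi_1\le-d_s(y)+\eta$ on $[y,\infty)$. Lemma 2.5 gives
$$
\log\frac{Ke^{-\Phi_i/\delta}}{e^{-\Phi_i/\delta}}\le-\frac{\eta'}2\xi^2-\frac\delta2\chi_i\xi'+C\delta|\xi|+C\Delta\le-\frac{\eta'}4\xi^2-\frac\delta2\chi_i\xi'+C\Delta .
$$
On $J$, the right side is at most $-\lambda\delta+C\Delta$. When $J$ is compact, this is clear on the chosen neighbourhoods of the zeros, and $\xi^2\ge c$ on the rest of $J$. When $J=\mathbb R$, it is clear off the support of $\chi_i$, and $\xi^2\ge c$ on that support.

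Therefore
$$
\mathcal M_k^i=\Pi_k\exp\big(k(\lambda\delta-C\Delta)-\Phi_i(U_k)/\delta\big)\,\mathbf 1\{U_0,\dots,U_k\in J\},\qquad i=1,2,
$$
are nonnegative supermartingales starting from $1$. On $\{\tau\le n\}$ we have $\mathcal M_\tau^2\le\mathcal M_\tau^1e^{(2\eta-d_s(y))/\delta}$. Optional stopping, applied to $\mathcal M^2$ and then to $\mathcal M^1$, gives
$$
\mathbb E[\mathbf 1_E\Pi_n]\le Ce^{(\eta-\lambda)/\delta}\,\mathbb E\big[\mathcal M_\tau^2\mathbf 1_{\tau\le n}\big]\le Ce^{(3\eta-\lambda-d_s(y))/\delta}.
$$
Letting $\eta\to0$ proves (14).

**Step 2: regular ranges.** If $z\ne0$, choose $y$ strictly between $0$ and $z$ such that $d_s(y)\ge d_s(z)-\varepsilon$ for all $s$. This is possible by (4). If $z=0$, take $y=0$. Every path whose range is close enough to $(x_-,x_+)$ has $\tau\le n$.

If $f'(z)=0$, apply (14) with $J=\mathbb R$. Otherwise $[x_-,x_+]$ is bounded and contains only simple zeros. It then lies in the interior of a compact interval $J$ with no further zeros. Apply (14) with this $J$ and let $\lambda\uparrow|\xi'(z)|/2$.

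**Step 3: other ranges.** Suppose that an endpoint is infinite and not in $\mathcal Z$. Then $d_s(y)\ge\Lambda\sqrt{s(1-s)}$ for all $s$ when $y$ is far enough on that side, and we apply (14) with $J=\mathbb R$.

In the remaining case, $[x_-,x_+]$ lies in the interior of a compact interval $J$ without zeros. Then (14) holds with $y=0$ and every $\lambda$. ∎

### 6.5 Proof of Lemma 6.2

**Step 1: a variational bound.** Let $\gamma_0=0,\gamma_1,\dots,\gamma_n$ be real numbers and let $0<a\le1/\delta$. Define $Y_0=0$ and $Y_{k+1}=(1-a\delta)Y_k+\delta w_{k+1}$. Put
$$
\mathcal E=\sum_{k=0}^{n-1}\frac{(\gamma_{k+1}-\gamma_k)^2}{2\Delta},\qquad \bar v=\frac\delta{a(2-a\delta)} .
$$
Each $Y_k$ is centred Gaussian with variance at most $\min(\bar v,1)$, and $|\gamma_n|\le\sqrt{2\mathcal E}$.

Let $Q$ be the law of $\gamma+Y$, and let $\mathbb W$ be the law of the walk $U$. The chain rule for the Kullback divergence gives $\mathrm{KL}(Q,\mathbb W)\le\mathcal E+na^2\bar v/2$. If $Q(E)>0$, splitting $Q$ over $E$ and its complement gives
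$$
Q(E)\,\mathrm{KL}\big(Q(\cdot\mid E),\mathbb W\big)\le\mathrm{KL}(Q,\mathbb W)+\log2 .
$$
By Lemma 2.4, $\Pi_ne^{A(U_n)}\ge\exp\big(-\sum_{k<n}V(U_k)-C-C|U_n|\big)$. Jensen's inequality under $Q(\cdot\mid E)$ now yields
$$
-Q(E)\log Z(s;E)\le\mathcal E+\frac{na^2\bar v}2+\sum_{k=0}^{n-1}\mathbb EV(\gamma_k+Y_k)+C(1+\sqrt{\mathcal E}). \tag{15}
$$

**Step 2: choice of the path.** By symmetry, take $z\in[0,\infty]$. Fix $a,\eta>0$ and set
$$
\gamma_{k+1}=\min\big\{z,\ \gamma_k+\delta\big(|\xi(\gamma_k)|+\eta\sqrt\delta\big)\big\},\qquad v_k=(\gamma_{k+1}-\gamma_k)/\delta .
$$
We have $\big|v_k-|\xi(\gamma_k)|\big|\le\eta\sqrt\delta$, except possibly at the one step that reaches $z$, where this quantity is bounded. Since $\xi$ is Lipschitz,
$$
\frac{v_k^2}2+V(\gamma_k)=v_k|\xi(\gamma_k)|+\frac{(v_k-|\xi(\gamma_k)|)^2}2,\qquad v_k|\xi(\gamma_k)|\le\frac1\delta\int_{\gamma_k}^{\gamma_{k+1}}|\xi|+C\delta v_k^2 .
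$$
We sum over $k$ and absorb the term $C\delta\sum v_k^2=2C\delta\mathcal E$ into the left side. This gives
$$
\mathcal E+\sum_{k<n}V(\gamma_k)\le\sqrt n\,\big(d_s(z)+\eta^2/2+o(1)\big). \tag{16}
$$

Let $0\le y<z$. Because $z$ is a record, the zeros of $\xi$ in $[0,y]$ are simple. If $\gamma_{k+1}\le y$, then $|\xi|+\eta\sqrt\delta\le2v_k$ on $[\gamma_k,\gamma_{k+1}]$. The number of such $k$ is therefore at most
$$
\frac2\delta\int_0^y\frac{du}{|\xi|+\eta\sqrt\delta}=O(\sqrt n\log n).
$$
Hence $\gamma_k$ lies in any given neighbourhood of $z$ for all but $o(n)$ indices, and $\gamma_n\to z$. Since $\bar v=O(\delta)$, a union bound gives $\max_k|Y_k|\to0$ in probability. It follows that $Q(O)\to1$.

The function $V''=\xi'^2+\xi\xi''$ is bounded and tends to $\xi'(z)^2$ at $z$, including when $z=\infty$. Taylor's formula and $\mathbb EY_k=0$ then give
$$
\sum_{k<n}\big[\mathbb EV(\gamma_k+Y_k)-V(\gamma_k)\big]\le\frac{n\bar v}2\big(\xi'(z)^2+o(1)\big).
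$$
We insert this and (16) in (15), using $n\bar v\sim\sqrt n/(2a)$:
$$
\limsup_n\big(-\delta\log Z(s;O)\big)\le d_s(z)+\frac{\eta^2}2+\frac a4+\frac{\xi'(z)^2}{4a}.
$$
It remains to let $\eta\to0$ and $a\to|\xi'(z)|$. ∎

### 6.6 Proof of Corollary 3.2

Take $\theta=e_0-e_1$ and $M=N\sqrt n$. Then
$$
2e^{e_0M}R_{n,N}(\theta)=\inf_{\mathcal T}\sum_je^{e_jM}P_j^{\otimes N}(\mathcal T\neq j).
$$
By Theorem 3.1, this tends to $0$ if the number
$$
\mathcal C_N(\theta)-e_0=\max_{s\in[0,1]}\left\{|f'(0)|\sqrt{s(1-s)/2}-(1-s)e_0-se_1\right\}
$$
is positive, and to $\infty$ if it is negative. The minimum of $((1-s)e_0+se_1)/\sqrt{s(1-s)}$ is $2\sqrt{e_0e_1}$. So the number has the sign of $f'(0)^2/8-e_0e_1$. ∎

### 6.7 Proof of Proposition 3.3

**Part 1.** The upper bound follows from (10). The lower bound follows from (11) and Lemma 6.2.

**Part 2.** The two inequalities are immediate from the definitions. Since the $I_z$ are concave, the minimax theorem and (11) give a probability vector $(q_z)$ on $\mathcal Z_\varepsilon$ such that
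$$
\max_s\sum_zq_zI_z(s)=\max_s\min_{z\in\mathcal Z_\varepsilon}I_z(s)\le\mathcal C_\infty+\varepsilon .
$$
Approximating the $q_z$ by multiples of $1/N$ gives $\limsup_N\mathcal C_N\le\mathcal C_\infty+\varepsilon$.

**Part 3.** Here $\mathcal Z=\{-\infty,0,+\infty\}$, with $D(0)=2\lambda$ and $D(\pm\infty)=1/\lambda$. The constants in (6) depend only on $\kappa_0,\kappa_1$, so $I_0\ge I_{\pm\infty}$ for $\lambda$ large.

Write $I=I_{+\infty}$. The reflection $x\mapsto-x$ exchanges $\sigma_0$ and $\sigma_1$, so $I_{-\infty}(s)=I(1-s)$. Thus $\mathcal C_1=\max I$, and by concavity
$$
I(\tfrac12)\le\mathcal C_\infty\le\mathcal C_2\le\max_s\frac{I(s)+I(1-s)}2=I(\tfrac12).
$$
It remains to show that $I'(1/2)\ne0$. With $t=\log(\sigma_0/\sigma_1)$, differentiation gives
$$
\partial_s(m_sV_s)\big|_{s=1/2}=m_{1/2}\big[(1+\log\cosh t)\tanh t-t\big].
$$
The bracket vanishes at $t=0$ and has derivative $\log\cosh t/\cosh^2t$, so it has the sign of $t$. Since $t<0$ on $(0,\infty)$, we obtain $I'(1/2)<0$. ∎

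### 6.8 Proof of Proposition 3.4

Lemma 2.5 with $\Phi=0$ gives $K1\le e^{-V+C\Delta}$. Below, (15) is used with $E$ equal to the whole space.

**Part 1.** Let $F(s)=\inf_xV_s(x)$. The function $\ell$ has constant sign and $V_s$ increases with $|\ell|$. Hence $2F(s)=\log(1-s+se^{\ell_*})-s\ell_*$ for some $\ell_*\neq0$. In particular $F$ is smooth and has an interior maximum.

We discard the paths with $|U_n|>n^{2/3}$ by (3). The bound on $K1$ then gives $\limsup n^{-1}\log Z(s)\le-F(s)$. Conversely, (15) with $a=1$ and $\gamma_k=y\min(1,k\delta)$ gives $-\log Z(s)\le nV(y)+o(n)$ for every $y$. Thus $n^{-1}\log Z(s)\to-F(s)$.

The Chernoff bound gives the upper bound on $R_{n,N}$. For the lower bound, apply (13) with $\Psi=Z^N$ at the maximizer of $F$, let $n\to\infty$, and then let $t\to0$.

For the other two parts, take $s=1/2$ and put $\Lambda=n^{1/(1+\beta)}$, so that $n\Lambda^{-\beta}=\Lambda$. By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3) and the Chernoff bound,
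$$
\tfrac14Z(\tfrac12)^{2N}\le R_{n,N}\le\tfrac12Z(\tfrac12)^N .
$$
It is therefore enough to prove $-\log Z(1/2)\asymp\Lambda$.

**Part 2.** By (3), the paths with $\max_k|U_k|>\sqrt\Lambda$ contribute at most $Ce^{-c\Lambda}$. Along the other paths $V\ge c\Lambda^{-\beta}$, so they contribute at most $e^{-c\Lambda+C\sqrt\Lambda}$.

For the converse, use (15) with $a=\delta$ and $\gamma_k=\sqrt\Lambda\,(k/n)^{1/(1+\beta)}$. We have $na^2\bar v\le1$ and $\mathbb EV(\gamma_k+Y_k)\le C(1+\gamma_k)^{-2\beta}$. Both $\mathcal E$ and the sum in (15) are then at most $C\Lambda\int_0^1t^{-2\beta/(1+\beta)}dt$. This integral is finite because $\beta<1$.

**Part 3.** We have $V(u)\le C|u|^{2\beta}$ on $\mathbb R$. With $\gamma=0$ and $a=\delta\Lambda$, we get $\bar v\le1/\Lambda$, and (15) gives $-\log Z(1/2)\le C\Lambda$.

For the converse, fix a compact interval $J$ centred at $0$ on which $\xi^2\ge c|u|^{2\beta}$. By (14), the paths that leave $J$ contribute at most $e^{-c\sqrt n}$. Put $h=\Lambda^{-1/2}$, so that $\delta=h^{1+\beta}$, and let $\Phi(u)=\eta\delta\log\cosh(u/h)$. On $J$, Lemma 2.5 gives
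$$
\log\frac{Ke^{-\Phi/\delta}}{e^{-\Phi/\delta}}\le\frac{h^{2\beta}}2\left(\eta^2-c\left|\frac uh\right|^{2\beta}-\frac\eta{\cosh^2(u/h)}+o(1)\right).
$$
For a small fixed $\eta$, this is at most $-c'h^{2\beta}$, as one sees by separating $|u|\le h$ from $|u|>h$. Since $nh^{2\beta}=\Lambda$ and $0\le\Phi/\delta\le C\sqrt\Lambda$ on $J$, the paths that stay in $J$ contribute at most $e^{-c'\Lambda+C\sqrt\Lambda}$. ∎

### 6.9 Proof of Theorem 4.1

Changing the sign of $\xi$ if necessary, we assume that $\xi'(z)=\omega>0$. This does not change $\alpha$. Put
$$
\Phi(u)=\int_z^u\xi,\qquad \psi=e^{\alpha-\Phi/\delta}.
$$
Then $\Phi(0)+\omega/2=I_z(s)$. By Assumption 2.3, all derivatives of $\Phi$ and $\alpha$ of positive order are bounded, and
$$
\Phi(u)\ge c\min\{(u-z)^2,\ |u-z|\}. \tag{17}
$$
All estimates in Steps 1 and 2 are locally uniform in $s$.

**Step 1: an approximate eigenfunction.** Let $G=(1-s)G_0+sG_1$. The $G_j$ are now Lipschitz, so (8) and the definition of $\Gamma_j$ give
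$$
r(u,u+\delta w)=\Delta\big(\varphi'(u)^2w^4/24+G(u)\big)+O\big(\delta^3(1+|w|^5)\big).
$$
As in Section 6.2, $K\psi/\psi=\widetilde{\mathbb E}e^\rho$, where $w\sim\mathcal N(-\xi(u),1)$ under $\widetilde{\mathbb E}$. Here $\rho$ also contains the increment of $\alpha$, and it still satisfies (9). We have $\rho=\delta\rho_1+\Delta\rho_2+O(\delta^3(1+|w|^5))$, with
$$
\rho_1=\Big(\alpha'-\frac{V'}2\Big)w-\frac{\xi'w^2}2,\qquad \rho_2=\Big(\frac{\alpha''}2-\frac{V''}4\Big)w^2-\frac{\xi''w^3}6+\frac{\varphi'^2w^4}{24}+G .
$$
By the definition of $\alpha$, $\widetilde{\mathbb E}\rho_1=-\alpha'\xi-\xi'/2=-\omega/2$. We expand $e^\rho$ to second order and control the remainder by (9). This gives, uniformly on $\mathbb R$,
$$
\log\frac{K\psi}\psi=-\frac{\omega\delta}2+\Delta g+O(\delta^3),\qquad g=\widetilde{\mathbb E}\rho_2+\tfrac12\widetilde{\operatorname{Var}}\,\rho_1 .
$$
The function $g$ is bounded and Lipschitz. At $z$ we have $\xi=V'=0$, $V''=\omega^2$ and $\varphi'^2=s(1-s)f'(z)^2=\omega^2/2$. Hence
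$$
g(z)=\frac{\alpha''(z)+\alpha'(z)^2}2+\frac{\omega^2}{16}+G(z).
$$

Let $Qh=K(\psi h)/K\psi$, and let $\mathbb E^Q$ refer to the Markov chain $(U_k)$ with kernel $Q$ started at $0$. Since $Z(s)=K^ne^A(0)$,
$$
Z(s)=e^{\alpha(0)-\sqrt nI_z(s)+O(\delta)}\;\mathbb E^Q\exp\left(\Delta\sum_{k<n}g(U_k)+(A-\alpha)(U_n)+\frac{\Phi(U_n)}\delta\right). \tag{18}
$$

**Step 2: the limit of the expectation.** Let $\mathcal V=e^{3\Phi/(2\delta)}$. Lemma 2.5, applied to $-\Phi/2-\delta\alpha$, gives $Q\mathcal V\le\mathcal Ve^{-3\xi^2/8+C\delta}$.

Fix $\Lambda>0$. On the set where $3\xi^2/8\le(\Lambda+C)\delta$, we have $|u-z|\le C_\Lambda\sqrt\delta$, so $\mathcal V$ is bounded there. Consequently $Q\mathcal V\le e^{-\Lambda\delta}\mathcal V+C_\Lambda\delta$ on $\mathbb R$, and
$$
\mathbb E^Q\mathcal V(U_k)\le\exp\big(3\Phi(0)/(2\delta)-\Lambda k\delta\big)+C_\Lambda .
$$
Since $\Lambda$ is arbitrary, for every $\eta>0$ we obtain, using (17),
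$$
\mathbb E^Q\mathcal V(U_k)\le C_\eta,\qquad \mathbb E^Q(U_k-z)^4\le C_\eta\Delta\qquad(\eta n\le k\le n). \tag{19}
$$
Thus $\Delta\sum_kg(U_k)\to g(z)$ and $(A-\alpha)(U_n)\to A(z)$ in probability. By (17), the integrand in (18) is at most $C\mathcal V(U_n)^{3/4}$, so it is uniformly integrable.

We next find the limit law of $U_n$. The measure $Q(u,\cdot)$ has density $e^\rho/\widetilde{\mathbb E}e^\rho$ with respect to $\mathcal N(u-\delta\xi(u),\Delta)$. By (9), its Kullback divergence from this Gaussian law is
$$
\frac{\widetilde{\mathbb E}[\rho e^\rho]}{\widetilde{\mathbb E}e^\rho}-\log\widetilde{\mathbb E}e^\rho=O(\Delta),
$$
and its mean is $u-\delta\xi(u)+O(\Delta)$. Since $\xi(u)=\omega(u-z)+O((u-z)^2)$,
$$
\mathrm{KL}\Big(Q(u,\cdot),\ \mathcal N\big(u-\delta\omega(u-z),\Delta\big)\Big)\le C\big(\Delta+(u-z)^4\big).
$$
By (19) and the chain rule, the last $\lfloor n^{3/4}\rfloor$ steps are within divergence $O(n^{-1/4})$ of the Gaussian autoregression with this kernel and the same starting law. That autoregression forgets its start, because $(1-\omega\delta)^{\lfloor n^{3/4}\rfloor}\to0$. Pinsker's inequality now shows that $(U_n-z)/\sqrt\delta$ converges in law to $\mathcal N(0,1/(2\omega))$.

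So $\Phi(U_n)/\delta$ converges in law to $w^2/4$, with $w$ standard Gaussian. As $\mathbb Ee^{w^2/4}=\sqrt2$, (18) gives
$$
Z(s)e^{\sqrt nI_z(s)}\longrightarrow\sqrt2\,e^{\alpha(0)+g(z)+A(z)}=B(s).
$$
The same argument applies along any sequence $s_n\to s$, so the convergence is locally uniform.

**Step 3: the tilted log-likelihood ratio.** Take $s=s_*$, let $\nu=e^{sL}P_0/Z(s)$, and put $\varsigma^2=|I_z''(s_*)|$. Since $I_z'(s_*)=0$, Step 2 gives, for every real $t$,
$$
\mathbb E_\nu e^{tL/n^{1/4}}=\frac{Z(s+tn^{-1/4})}{Z(s)}\longrightarrow e^{\varsigma^2t^2/2}.
$$
Hence $L/n^{1/4}$ converges in law under $\nu$ to $\mathcal N(0,\varsigma^2)$. We claim that in addition
$$
|\mathbb E_\nu e^{itL}|\le e^{-c\sqrt n\min(t^2,1)}+e^{-\sqrt n},\qquad t\in\mathbb R. \tag{20}
$$

We return to the coordinate $x$. For $\eta\le1$, let $q=\lfloor\eta\sqrt n\rfloor$ and
$$
E=\Big\{\sum_{k=1}^q\big(X_{2k\Delta}-X_{(2k-2)\Delta}\big)^2\le\Lambda\delta\Big\}.
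$$
Under $P_j$ these increments are conditionally sub-Gaussian on the scale $\delta$, so $P_j(E^c)\le2^qe^{-c\Lambda\sqrt n}$. By (3) and $Z(s)\ge e^{-C\sqrt n}$, we can fix $\Lambda$, independently of $\eta$, such that $\nu(E^c)\le e^{-\sqrt n}$.

Now fix $\eta$ with $\sqrt{\eta\Lambda}\le|z|/2$. On $E$, the Cauchy–Schwarz inequality gives $|X_{2k\Delta}|\le|z|/2$ for $k\le q$, so $|f|\ge c$ at these points. Moreover, at least $q/2$ of the $q$ increments have size at most $C\delta$. Call their indices *good*.

Condition on all coordinates except $X_{(2k-1)\Delta}$, $1\le k\le q$. Under $\nu$ these $q$ variables are then independent, and $L$ is a constant plus a sum of one function of each. Consider a good index, with neighbouring values $x,x'$, and write the free variable as $y=(x+x')/2+\delta\zeta$. In the product $p_j(x,y)p_j(y,x')$ the term $H_j(y)$ cancels. Formula (2) then shows two things:

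- The conditional density of $\zeta$ is proportional to a function lying between $ce^{-C\zeta^2}$ and $Ce^{-c\zeta^2}$. In particular it is bounded below on $[1,2]$.
- On $[1,2]$, the derivative in $\zeta$ of the corresponding term of $L$ is $2\zeta(\sigma_0^{-2}-\sigma_1^{-2})(x)+O(\delta)$. Its absolute value lies between two positive constants.

The conditional law of that term therefore dominates a fixed multiple of Lebesgue measure on an interval of fixed length. Its characteristic function is thus at most $e^{-c\min(t^2,1)}$ in modulus. Multiplying over the good indices proves (20).

**Step 4: Fourier inversion.** For every real $x$,
$$
e^{-sx}\min(1,e^x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{itx}\,dt}{(s+it)(1-s-it)} .
$$
It follows that
$$
2R_{n,N}=\frac{Z(s)^N}{2\pi}\int_{\mathbb R}\frac{(\mathbb E_\nu e^{itL})^N}{(s+it)(1-s-it)}\,dt .
$$
By (20), the part $|t|>1$ of the integral is $O(e^{-c\sqrt n})$. On $|t|\le1$, substitute $t=n^{-1/4}t'$. Then (20) bounds the integrand by $Ce^{-ct'^2}$, and dominated convergence gives
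$$
\frac{2n^{1/4}R_{n,N}}{Z(s_*)^N}\longrightarrow\frac1{2\pi s_*(1-s_*)}\int_{\mathbb R}e^{-N\varsigma^2t'^2/2}\,dt'=\frac1{s_*(1-s_*)\sqrt{2\pi N\varsigma^2}} .
$$
Together with Step 2, this proves the theorem. ∎
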